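# Arbitrarily Strong Utility-Privacy Tradeoff Beyond Linear Models and Linear Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents sanitize their observations so that a fusion center can estimate a public parameter but not a set of private ones. Both goals are measured by Cramér–Rao lower bounds. Wang, Song and Tay gave conditions for arbitrarily strong utility-privacy tradeoff (ASUP) when the model and the mechanisms are linear and Gaussian. We characterize ASUP over all randomized local mechanisms, for every regular model with a positive density with respect to a product measure, and for any prior information matrix. If the noise is additive Gaussian or the observations are conditionally independent, the characterization also covers interactive public protocols. In the linear case it corrects their criterion for systems without prior information. We then study linear Gaussian systems in which perfect utility permits no privacy. Assuming a nondegeneracy condition and a parameter distribution of bounded support, we find the exact power of $\delta$ that governs the best privacy at utility loss $\delta$, for both local and interactive mechanisms. Under correlated noise this power can be arbitrarily small, whereas for linear mechanisms it equals one.

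## I. Introduction

A sensor network deployed to estimate one quantity usually collects information about others. Body sensors that monitor a patient's health, for instance, may also reveal her activities. When no trusted party can process the pooled data, each agent has to remove the sensitive content itself.

Wang, Song and Tay [1] asked when this can be done at no cost. They say that ASUP is achievable if the Cramér–Rao lower bound (CRLB) of the public parameter can be left unchanged while those of the private parameters approach the values they would have without any data. Their agents make linear observations in Gaussian noise, and may apply linear maps and add Gaussian noise. They leave nonlinear models and mechanisms as an open direction. This paper treats both, and also asks what is gained by giving up a small amount of utility.

### A. Related Work

The closest results are Theorems 1 and 2 of [1], which concern ASUP without and with prior information. Maximum privacy at perfect utility in the linear model is studied in [1], [2], and a dynamic version of the tradeoff in [3]. Linear compressions that preserve estimation accuracy are well known in data fusion [4] and have recently been combined with encryption [5]. Our contribution at perfect utility is a converse for arbitrary mechanisms, together with an optimal mechanism for general models.

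Fisher information is used to protect the data themselves in [6], [7]. For a single user with white Gaussian data, Nageswaran [8] found the exact mean square privacy under recoverability of a linear function. The tradeoff there is piecewise affine, and a linear Gaussian mechanism is optimal. One round of Gaussian noise is also optimal in the two-agent Gaussian problem of [9], where leakage is measured by mutual information. Decentralized estimation with correlated noise turns out to behave differently.

We borrow three ideas from distributed computation. Identifying inputs that give the same function value for all inputs of the other parties goes back to [10], [11]. The product structure of a public transcript is the rectangle, or cut-and-paste, property [12], [13]. Arranging for local ambiguities to cancel in a linear function is the principle of Körner–Marton and lattice coding [14], [15].

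### B. Our Contributions

1. For regular models with a positive density, we construct a perfect-utility mechanism whose output can be recovered from that of every other local perfect-utility mechanism. If the score is additive across agents, it can also be recovered from every interactive one (Theorem 1).
2. We deduce a necessary and sufficient condition for ASUP in the same generality (Theorem 2). In the linear Gaussian model, it extends the converse of [1, Theorem 2] to all interactive mechanisms. It also replaces [1, Theorem 1], whose condition is sufficient but not necessary.
3. In the linear Gaussian model with independent noise, we show that linear mechanisms are optimal at every utility level (Proposition 1). For correlated noise, we determine the exact exponents with which privacy grows from zero under local and interactive mechanisms (Theorem 3). This requires bounded parameter support and a nonsingular information matrix for the mechanism of Theorem 1.

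Section II formulates the problem. Sections III and IV treat perfect utility, Section V treats utility loss, Section VI gives examples, and Section VII concludes.

*Notations:* We write $|\cdot|$ for the Euclidean norm, $X^+$ for the pseudoinverse, and $\mathrm{mmse}(a|z)=\mathbb E|a-\mathbb E[a|z]|^2$. For a vector $y$ with one block per agent, $y_T$ collects the blocks in $T$, and $y_{-i}$ omits block $i$. The relation $\asymp$ denotes equality up to positive constant factors.

## II. Problem Formulation

Agent $i\in\{1,\dots,S\}$ observes $y_i\in\mathbb R^{N_i}$. The law of $y=(y_1,\dots,y_S)\in\mathbb R^N$ depends on a parameter $x$ in an open subset of $\mathbb R^L$. The public parameter is $Ux$ and the private parameters are $G_jx$, where $U$ and the finitely many $G_j$ are nonzero matrices.

Let $x\sim\pi$, and let $J_0$ be the prior information matrix. For a deterministic parameter, $\pi$ is the point mass at which the CRLB is evaluated and $J_0=0$. The proofs allow any pair $(\pi,J_0)$ with $J_0\succeq0$. The following assumption is in force throughout.

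**Assumption 1.** Given $x$, the observation has a density $f(y|x)>0$ with respect to a product probability measure $\nu=\bigotimes_i\nu_i$. The family is differentiable in quadratic mean with score $s(x,y)$, and $f,s$ are jointly measurable. The matrix $J=J_0+\mathbb E[ss^\top]$ is finite and positive definite.

The observations may be dependent given $x$. We put $P=J^{-1}$. The *linear Gaussian model* of [1] is the special case $y=Hx+n$, with $n\sim\mathcal N(0,R)$ independent of $x$ and $R\succ0$.

Each agent has an independent private random seed, and messages take values in Polish spaces. The fusion center sees the collection $z$ of all messages. We consider three nested classes of mechanisms $\mathcal T$.

- **Linear (lin):** agent $i$ sends $C_iy_i+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\Theta_i)$. This is the class studied in [1].
- **Local (loc):** agent $i$ sends any measurable function $z_i$ of its observation and seed.
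- **Interactive (int):** the agents broadcast finitely many messages in a fixed order. Each is a measurable function of the speaker's observation, its seed and the earlier messages.

A statistic of a model that is differentiable in quadratic mean is again differentiable in quadratic mean, and its score is the conditional expectation of the original score [16]. The information matrix after sanitization is therefore

$$\tilde J=J-\Delta,\qquad \Delta=\mathbb E[\mathrm{cov}(s\,|\,x,z)].\tag{1}$$

To include singular information matrices $X\succeq0$, write the trace of the CRLB for $Mx$ as

$$\mathrm{CR}(M,X)=\sup_V\{2\,\mathrm{Tr}(MV)-\mathrm{Tr}(V^\top XV)\}.\tag{2}$$

This is nonincreasing in $X$. If $\mathrm{Null}(X)\subseteq\mathrm{Null}(M)$, it equals $\mathrm{Tr}(MX^+M^\top)$, and the maximizers are the solutions of $XV=M^\top$. Otherwise it is infinite. Following [1], define

$$u(\mathcal T)=1-\frac{\mathrm{CR}(U,\tilde J)}{\mathrm{CR}(U,J)},\quad p_j(\mathcal T)=\frac{\mathrm{CR}(G_j,\tilde J)}{\mathrm{CR}(G_j,J)}-1,\quad \epsilon_j^{\max}=\frac{\mathrm{CR}(G_j,J_0)}{\mathrm{CR}(G_j,J)}-1.$$

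For a class $k\in\{\mathrm{lin},\mathrm{loc},\mathrm{int}\}$, the best privacy at utility loss $\delta$ is

$$p_j^k(\delta)=\sup\{p_j(\mathcal T):\mathcal T\text{ in class }k,\ u(\mathcal T)\ge-\delta\}.$$

## III. The Least Informative Transformation

In this section, we identify what must be disclosed if utility is perfect. Two lemmas are needed.

**Lemma 1.** For every matrix $M$ with $L$ columns,

$$\mathrm{Tr}(MP\Delta PM^\top)\le \mathrm{CR}(M,\tilde J)-\mathrm{CR}(M,J),$$

and the two sides vanish together. If $\tilde J\succeq\gamma J$ with $\gamma>0$, the right side is at most $1/\gamma$ times the left side.

**Lemma 2 (rectangle property).** If the input of an interactive mechanism has a product law $\bigotimes_i\nu_i$, its conditional law given $z$ is a product $\bigotimes_i\nu_i^z$. For a local mechanism, $\nu_i^z$ depends only on $z_i$.

*Proof:* See Appendix A. ∎

Define

$$\psi(x,y)=UPs(x,y),\qquad \ell(\mathcal T)=\mathrm{mmse}(\psi\,|\,x,z)=\mathrm{Tr}(UP\Delta PU^\top).$$

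By Lemma 1, $\ell(\mathcal T)\le \mathrm{CR}(U,J)\,|u(\mathcal T)|$. Moreover, utility is perfect exactly when $\psi$ is almost surely a function of $(x,z)$.

Call the model *additive* if $\psi(x,y)=\sum_i\psi_i(x,y_i)$. This holds for conditionally independent observations. It also holds for $y=h(x)+n$ with arbitrarily correlated Gaussian noise. Call a mechanism *admissible* if it is local, or if it is interactive and the model is additive.

Let $\bar\psi=\tanh\psi$, taken entrywise to obtain a bounded function. Define

$$w_i(y_i)=\big[(x,y_{-i})\mapsto\bar\psi(x,y_i,y_{-i})\big]\in L^2(\pi\otimes\nu_{-i}).\tag{3}$$

Thus $w_i$ identifies two values of $y_i$ when they have the same effect on $\psi$. Let $\mathcal T_*$ be the local mechanism with output $w=(w_1,\dots,w_S)$. Denote its information matrix by $J_*$, and put $p_j^*=p_j(\mathcal T_*)$.

**Theorem 1.** Under Assumption 1:

1. $u(\mathcal T_*)=0$.
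2. If $\mathcal T$ is admissible and $u(\mathcal T)=0$, then $w$ is almost surely a function of $z$, and $\tilde J\succeq J_*$.
3. If $\mathcal T_n$ are admissible and $\ell(\mathcal T_n)\to0$, then every limit point $X$ of their information matrices satisfies $X\succeq J_*$. This applies in particular if $u(\mathcal T_n)\to0$.

*Proof:* Let $\mathbb P$ be the true law of $(x,y,z)$. Let $\mathbb P_0$ be its law when $(x,y)\sim\pi\otimes\nu$ and the same mechanism is used. Under both laws, adjoin a vector $y'$ drawn from $\bigotimes_i\nu_i^z$, conditionally independently of $(x,y)$ given $z$.

For every mechanism, $d\mathbb P/d\mathbb P_0=f(y|x)>0$. Hence, for any event $\Omega$ and $a>0$,

$$\mathbb P(\Omega)\le a\mathbb P_0(\Omega)+\mathbb P(f>a),\qquad \mathbb P_0(\Omega)\le a\mathbb P(\Omega)+\mathbb P_0(f<1/a).$$

The last terms do not depend on the mechanism and vanish as $a\to\infty$. Convergence to zero in probability therefore means the same under both laws, even along a sequence of mechanisms.

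*Part 1.* For an orthonormal basis $(\varphi_k)$ of the space in (3),

$$\bar\psi(x,y)=\sum_k\langle w_i(y_i),\varphi_k\rangle\,\varphi_k(x,y_{-i})\quad\text{in }L^2(\mathbb P_0).$$

So $\bar\psi$ is fixed by each projection $\Pi_i=\mathbb E_0[\,\cdot\,|x,w_i,y_{-i}]$. Since $x,y_1,\dots,y_S$ are independent under $\mathbb P_0$, we have $\Pi_1\cdots\Pi_S=\mathbb E_0[\,\cdot\,|x,w]$, as is seen on product functions. Thus $\psi$ is almost surely a function of $(x,w)$.

*Part 3.* We suppress the index $n$. The difference $\psi(x,y)-\mathbb E[\psi|x,z]$ tends to zero in probability. By Lemma 2, replacing $y_i$ with $y_i'$ preserves the $\mathbb P_0$-law of $(x,y,z)$. Consequently,

$$\psi(x,y_i',y_{-i})-\psi(x,y_i,y_{-i})\longrightarrow0\quad\text{in }\mathbb P_0\text{-probability}.\tag{4}$$

Statement (4) remains true if $y_{-i}$ is replaced by a fresh sample from $\nu_{-i}$. For local mechanisms, this is because $(y_i,y_i')$ is already independent of $(x,y_{-i})$. For additive models, the difference does not involve $y_{-i}$.

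Under $\mathbb P_0$, the parameter is independent of $(y_i,y_i')$. As $\tanh$ is bounded and Lipschitz, we obtain

$$\mathbb E_0\|w_i(y_i')-w_i(y_i)\|^2\to0.$$

Hence $w'=w(y')$ satisfies $w'-w\to0$ in probability under both laws.

Fix $v\in\mathbb R^L$ and a bounded Lipschitz function $\chi(x,w)$. Since $y'$ and $y$ are conditionally independent given $(x,z)$,

$$v^\top(\tilde J-J_0)v=\mathbb E\big[\mathbb E[v^\top s|x,z]^2\big]\ge2\,\mathbb E[\chi(x,w')\,v^\top s]-\mathbb E[\chi(x,w')^2].$$

The right side converges to the same expression with $w$ in place of $w'$. Bounded Lipschitz functions are dense in $L^2$ of the law of $(x,w)$. The supremum of the limit over $\chi$ is therefore $\mathbb E[\mathbb E[v^\top s|x,w]^2]=v^\top(J_*-J_0)v$.

*Part 2.* Apply this argument to a constant sequence. It gives $\tilde J\succeq J_*$ and $w'=w$ almost surely. Under $\mathbb P_0$, the variables $w,w'$ are conditionally independent and identically distributed given $z$. Their conditional law must then be a point mass. ∎

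## IV. Arbitrarily Strong Privacy with Perfect Utility

We now turn Theorem 1 into a test for ASUP, first in general and then for Gaussian noise.

**Definition 1 (after [1]).** ASUP is achievable in a class of mechanisms if, for all real thresholds $\epsilon_j<\epsilon_j^{\max}$, some mechanism in the class has $u=0$ and $p_j\ge\epsilon_j$ for every $j$.

### A. ASUP in general models

The parameter directions hidden by $\mathcal T_*$ form the subspace

$$\mathcal V=\{v:\mathbb E[v^\top s\,|\,x,w]=0\text{ a.s.}\}=\mathrm{Null}(J_*-J_0).$$

**Theorem 2.** Suppose Assumption 1 holds. Let $k=\mathrm{loc}$, or let $k=\mathrm{int}$ and the model be additive. Thresholds $(\epsilon_j)$ are attainable with perfect utility in class $k$ if and only if $\epsilon_j\le p_j^*$ for all $j$. ASUP is achievable if and only if, for each $j$, one of the following holds:

- **(a)** some $v\in\mathcal V$ satisfies $J_0v=0$ and $G_jv\ne0$;
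- **(b)** every column of $G_j^\top$ belongs to $J_0\mathcal V$.

If $J_*\succ0$, which is automatic when $J_0\succ0$, then also $\lim_{\delta\downarrow0}p_j^k(\delta)=p_j^*$.

*Proof:* The first claim follows from Theorem 1 and the monotonicity of (2). ASUP is thus equivalent to

$$\mathrm{CR}(G_j,J_*)=\mathrm{CR}(G_j,J_0)\quad\text{for all }j.\tag{5}$$

Fix $j$. If the right side is infinite, some column of $G_j^\top$ lies outside the range of $J_0$, so (b) fails. Equality in (5) holds exactly when $\mathrm{Null}(J_*)=\mathrm{Null}(J_0)\cap\mathcal V$ is not contained in $\mathrm{Null}(G_j)$. This is (a).

If the right side is finite, (a) fails. Put $X=J_*-J_0$, and let $V$ solve $J_*V=G_j^\top$. By (2),

$$\mathrm{CR}(G_j,J_*)\le\mathrm{CR}(G_j,J_0)-\mathrm{Tr}(V^\top XV).$$

Equality in (5) forces $XV=0$, and hence $J_0V=G_j^\top$. This is (b). Conversely, a matrix $V$ with these two properties maximizes both expressions in (5) and gives them the same value.

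For the last claim, the matrices $0\preceq\tilde J\preceq J$ lie in a compact set. Apply Theorem 1(3) and the continuity of (2) at positive definite matrices. ∎

### B. ASUP with Gaussian noise

Let $y=h(x)+n$, where $n\sim\mathcal N(0,R)$, $R\succ0$, and $h$ is continuously differentiable. Let $H(x)$ be its Jacobian, with row blocks $H_i(x)$. Write

$$A(x)=UPH(x)^\top R^{-1}=[A_1(x),\dots,A_S(x)].$$

Choose $D_i$ with null space $\{a:A_i(x)a=0\ \pi\text{-a.s.}\}$, and put $D=\mathrm{diag}(D_1,\dots,D_S)$. In the linear model we take $D_i=A_i$.

**Corollary 1.** In this model, $\mathcal T_*$ is equivalent to the linear compression $z_i=D_iy_i$, and

$$J_*=J_0+\mathbb E[H(x)^\top D^\top(DRD^\top)^+DH(x)],\qquad \mathcal V=\{v:DH(x)v=0\ \pi\text{-a.s.}\}.$$

All three classes therefore attain the same thresholds at perfect utility. If $h(x)=Hx$, then in each class:

1. for $J_0=0$, ASUP holds if and only if, for each $j$, some $v$ satisfies $G_jv\neq0$ and $A_iH_iv=0$ for all $i$;
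2. for $J_0\succ0$, ASUP holds if and only if $A_iH_iJ_0^{-1}G_j^\top=0$ for all $i,j$.

*Proof:* The function $\psi=A(x)(y-h(x))$ is additive, and $w_i(a)=w_i(a')$ exactly when $D_ia=D_ia'$. Thus $w_i$ is a continuous injective function of $D_iy_i$, and the two generate the same $\sigma$-field. The displayed matrix is the information matrix of the Gaussian observation $Dy$. Now apply Theorem 2. ∎

The second condition is that of [1, Theorem 2]. The first differs from [1, Theorem 1], which is stated using $\Psi=PH^\top R^{-1}$ and $\Phi=R^{-1}-R^{-1}HPH^\top R^{-1}$. For each $j$, that theorem requires a vector $a$ supported on a single agent's block with

$$a^\top\Phi a=0,\qquad U\Psi a=0,\qquad G_j\Psi a\ne0.$$

When $J_0=0$, we have $\Phi\succeq0$, $\mathrm{Null}(\Phi)=\mathrm{Range}(H)$ and $\Psi H=I$. The requirement is therefore a direction $v$ *seen by only one agent*, with $Uv=0$ and $G_jv\neq0$. This is sufficient for ASUP but not necessary.

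**Example 1.** Take $S=2$, $H_1=H_2=I_2$, $R=I_4$ and $J_0=0$, with $x_1$ public and $x_2$ private. Both agents see every nonzero direction, so the condition of [1] fails. Yet if each adds noise of variance $t$ to its second coordinate, then $u=0$ and $p=t$.

The discrepancy is not confined to special matrices. If any $S-1$ agents can identify $x$, the condition of [1] never holds. By Corollary 1, ASUP with $J_0=0$ holds for almost every choice of the $G_j$ whenever $S\,\mathrm{rank}(U)<L$.

## V. Maximum Privacy under Utility Loss

In this section, the model is linear Gaussian. With $\Psi=PH^\top R^{-1}$, put

$$A=U\Psi,\qquad B_j=G_j\Psi,\qquad \Sigma=\mathbb E[\mathrm{cov}(y|x,z)].$$

Then $\Delta=H^\top R^{-1}\Sigma R^{-1}H$ and $P\Delta P=\Psi\Sigma\Psi^\top$.

### A. Independent noise

**Proposition 1.** If $R$ is block diagonal, every interactive mechanism has the same information matrix as some linear mechanism.

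*Proof:* By Lemma 2, applied for each $x$, the matrix $\Sigma$ is block diagonal. Also $0\preceq\Sigma\preceq R$. Use the standard Gaussian test channel

$$C=I-\Sigma R^{-1},\qquad \Theta=\Sigma-\Sigma R^{-1}\Sigma\succeq0.$$

Both matrices are block diagonal. For $\zeta=Cn+\xi$, we have $\mathrm{cov}(n,\zeta)=\mathrm{cov}(\zeta)=R-\Sigma$. Hence $n-\zeta$ is independent of $\zeta$, and $\mathrm{cov}(n|\zeta)=\Sigma$. ∎

### B. Correlated noise

Let $Q(v)=\frac12v^\top R^{-1}v$, and let $\kappa$ be the condition number of $R$. For a *pattern* $\tau\in\{-1,0,1\}^S$, write $\tau d=(\tau_1d_1,\dots,\tau_Sd_S)$. Let $\mathbf 1$ be the all-ones pattern. For a matrix $B\neq0$ with $\mathrm{Null}(D)\subseteq\mathrm{Null}(B)$, define

$$\alpha_{\rm int}(B)=\inf_{d:\,Bd\ne0}\ \max_{\sigma\in\{-1,1\}^S:\ A\sigma d\ne0}\ \frac{Q(d)}{Q(\sigma d)}.\tag{6}$$

To interpret (6), suppose the agents make the noise values $d$ and $-d$ indistinguishable. This costs no utility if $Ad=0$. It also admits the mixed values $\sigma d$, which may cost utility. Correlation can make these much less likely than $\pm d$.

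A local agent cannot check whether the others are also concealing their data, so more patterns matter. Take $m,d\in\mathbb R^N$ and $b=(b_i^+,b_i^-)_i\in[0,\infty)^{2S}$. For $\tau$ with support $T$, put

$$F_\tau(\mu)=\max_\pm\Big\{Q(\mu\pm\tau d)+\sum_{i\in T}b_i^{\pm\tau_i}\Big\},\qquad \mathcal E_\tau(m,d,b)=\min_{\mu:\ \mu_T=m_T}F_\tau(\mu),$$

and define

$$\alpha_{\rm loc}(B)=\inf_{m,d,b:\,Bd\ne0}\ \max_{\tau\in\{-1,0,1\}^S:\ A\tau d\ne0}\ \frac{\mathcal E_{\mathbf 1}(m,d,b)}{\mathcal E_\tau(m,d,b)}.\tag{7}$$

Both maxima are over nonempty sets, since $Bd\neq0$ implies $A_id_i\ne0$ for some $i$. We have $\mathcal E_\tau\ge Q(\tau d)$, with equality when $m=0$ and $b=0$. Also $\mathcal E_\tau(tm,td,t^2b)=t^2\mathcal E_\tau(m,d,b)$.

**Lemma 3.** There is a constant $K$, depending only on $R$, such that the following hold for all $b$, all $r\ge1$, and all $m,d,m',d'$ of norm at most $r$.

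1. $|\mathcal E_\tau(m,d,b)-\mathcal E_\tau(m',d',b)|\le Kr(|m-m'|+|d-d'|)$.
2. $K^{-1}r^{-N}e^{-\mathcal E_\tau}\le\int e^{-F_\tau(m_T,\mu_{T^c})}\,d\mu_{T^c}\le Ke^{-\mathcal E_\tau}$.
3. If $\tau\in\{0,1\}^S$ and $\tau d\ne0$, then $\mathcal E_{\mathbf 1}\ge\min\{1,Q(d)/Q(\tau d)\}\,\mathcal E_\tau$.

*Proof:* See Appendix B. ∎

**Lemma 4.** Let $y\sim\mathcal N(a,R)$, $B\ne0$ and $\mathrm{Null}(D)\subseteq\mathrm{Null}(B)$. For $k\in\{\mathrm{loc},\mathrm{int}\}$, the number $\alpha=\alpha_k(B)$ lies in $[1/\kappa,1]$ and has the following properties.

1. For $0<\beta<\alpha$, there is $K_\beta$ such that, for every $a$ and every mechanism in class $k$,
$$\mathrm{mmse}(By|z)\le K_\beta\,\mathrm{mmse}(Ay|z)^\beta.$$
2. Fix $\beta>\alpha$ and a bounded set of means $a$. For all small $\delta>0$, some mechanism in class $k$ satisfies, throughout that set,
$$\mathrm{mmse}(Ay|z)\le\delta,\qquad\mathrm{mmse}(By|z)\ge\delta^\beta.$$
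For $k=\mathrm{int}$, two rounds suffice.

*Proof:* See Appendix C. ∎

**Theorem 3.** In the linear Gaussian model, suppose $J_*\succ0$ and $B_j\ne0$. Then $p_j^*=0$ if and only if $\mathrm{Null}(D)\subseteq\mathrm{Null}(B_j)$. As $\delta\downarrow0$:

1. If $p_j^*=0$, then $p_j^{\rm lin}(\delta)\asymp\delta$.
2. If $p_j^*=0$ and $\pi$ has bounded support, then
$$p_j^{\rm loc}(\delta)=\delta^{\alpha_{\rm loc}(B_j)+o(1)},\qquad p_j^{\rm int}(\delta)=\delta^{\alpha_{\rm int}(B_j)+o(1)}.$$
The upper bounds hold for every $\pi$.
3. For every $\pi$ and every value of $p_j^*$, we have $0\le p_j^{\rm int}(\delta)-p_j^*=O(\delta^\beta)$ for each $0<\beta<1/(2\kappa)$.

*Proof:* The matrix $\Sigma_*=\mathrm{cov}(n|Dn)$ has range $\mathrm{Null}(D)$. By Lemma 1, $p_j^*=0$ exactly when $B_j\Sigma_*=0$. This proves the first assertion.

By Theorem 1(3) and compactness, there are $\gamma,\ell_0>0$ such that $\ell(\mathcal T)\le\ell_0$ implies $\tilde J\succeq\gamma J$. Whenever either $|u|$ or $\ell$ is small, Lemma 1 therefore gives

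$$|u|\asymp\ell=\mathrm{Tr}(A\Sigma A^\top),\qquad p_j\asymp\mathrm{Tr}(B_j\Sigma B_j^\top),\tag{8}$$

with constants independent of the mechanism.

*Part 1.* For a linear mechanism,

$$v^\top\Sigma v=\min_l\{(v-C^\top l)^\top R(v-C^\top l)+l^\top\Theta l\}.$$

Thus $\Sigma$ lies between fixed positive multiples of the matrix $\Sigma_0$ obtained by replacing $R$ with $I$. Since $\Sigma_0$ is block diagonal, $\mathrm{Tr}(A\Sigma_0A^\top)=\mathrm{Tr}(D\Sigma_0D^\top)$. We have $B_j=MD$ for some $M$, so (8) gives $p_j=O(|u|)$. Taking $C=I$ and $\Theta$ a small multiple of $\delta I$ gives the lower bound.

*Part 2.* The traces in (8) are the $\pi$-averages of the two errors in Lemma 4, with $a=Hx$. Lemma 4(1) and Jensen's inequality give the upper bounds. Lemma 4(2), used with a small constant multiple of $\delta$, gives the lower bounds.

*Part 3.* Write $n=MDn+n^\perp$, where $n^\perp$ has covariance $\Sigma_*$. Estimating $n$ by $M\,\mathbb E[Dn|x,z]$ and applying the Cauchy–Schwarz inequality gives

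$$\Sigma\preceq\Sigma_*+K\,\mathrm{Tr}(D\Sigma D^\top)^{1/2}I$$

for a constant $K$. The trace is zero if $D=0$. Otherwise it is $O(\delta^{2\beta})$, by Lemma 4(1) with $B=D$ and Jensen's inequality. Hence $\tilde J\succeq J_*-O(\delta^\beta)I$, and the claim follows from $J_*\succ0$. ∎

The conditions $J_*\succ0$ and $p_j^*=0$ hold whenever every $A_i$ is injective. This includes any network of scalar sensors that all have nonzero weight in the public estimate.

The exponents also describe actual estimation errors. For a Gaussian prior with covariance $J_0^{-1}$,

$$\mathrm{mmse}(Mx|z)=\mathrm{Tr}(MPM^\top)+\mathrm{mmse}(M\Psi y|z).$$

Suppose utility and privacy are defined by these errors, with $B_j\ne0$ and $p_j^*=0$. Then Lemma 4 gives the exponents (6) and (7), with $Q$ formed from $HJ_0^{-1}H^\top+R$.

## VI. Examples

### A. Two agents

For two agents, the auxiliary variables in (7) can be eliminated.

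**Corollary 2.** Let $S=2$, let $B$ be as in Lemma 4, and put $\mathcal D=\{d:Ad=0,\ Bd\ne0\}$. With $\inf\emptyset=\infty$,

$$\alpha_{\rm int}=\min\Big\{1,\inf_{\mathcal D}\frac{Q(d)}{Q(d_1,-d_2)}\Big\},\qquad \alpha_{\rm loc}=\min\Big\{1,\inf_{\mathcal D}\frac{Q(d)}{\min\{Q(d_1,0),Q(0,d_2)\}}\Big\}.$$

*Proof:* Both exponents are at most one. If $Ad\ne0$, the pattern $\mathbf 1$ gives ratio one. If $d\in\mathcal D$, then $A_1d_1=-A_2d_2\ne0$, so the eligible patterns are those other than $0$ and $\pm\mathbf 1$. This proves the first formula.

Lemma 3(3) gives the lower bound in the second formula. For the upper bound, take $m=0$ and $b=0$. When the displayed ratio is below one, $Q(d_1,-d_2)=2Q(d_1,0)+2Q(0,d_2)-Q(d)$ exceeds its denominator. The patterns $\pm(1,-1)$ then do not affect the maximum. ∎

**Example 2.** Let $y_i=x_i+n_i$ for $i=1,2$, with deterministic $x$, unit noise variances and correlation $\rho\in[0,1)$. Let $x_1-x_2$ be public and $x_1$ private. Then $\mathcal D$ consists of the nonzero multiples of $(1,1)$, and we obtain:

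| Mechanisms | Best privacy at utility loss $\delta$ |
|---|---|
| Linear | $\asymp\delta$ |
| Local | $\delta^{\min\{1,\,2-2\rho\}+o(1)}$ |
| Interactive | $\delta^{(1-\rho)/(1+\rho)+o(1)}$ |

Nonlinear local sanitization improves the exponent exactly when $\rho>1/2$. Interaction improves on local sanitization for every $\rho>0$, although the fusion center hears every message.

### B. Role of the hypotheses

**Example 3 (singular $J_*$).** Let the agents observe $(x_1,x_3)$ and $(x_2,x_3)$ in unit white noise, with $J_0=0$. Let $x_1+x_2$ be public and $x_1$ private. Then $A_1=A_2=(1,0)$ and $p^*=0$.

Now let them send $(1,\eta)y_1$ and $(1,-\eta)y_2$, with $\eta\neq0$. The sum is unbiased for $x_1+x_2$, so $u\ge-\eta^2$. The direction $(-\eta,\eta,1)$ is hidden, so $p=\infty$. The hypothesis $J_*\succ0$ therefore cannot be dropped from the limit statement of Theorem 2 or from Theorem 3.

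**Example 4 (non-Gaussian observations).** Let $x$ be deterministic and the $y_i$ independent scalars. Let $|y_i|$ be exponential with public rate $x_1$. Independently, let $y_i$ be positive with private probability $x_2\in(0,1)$. Then $J$ is diagonal, $w_i$ is equivalent to $|y_i|$, and ASUP holds by Theorem 2.

A linear mechanism determines every $|y_i|$ only if it is noiseless and invertible. By Theorem 1, it provides no privacy at perfect utility. Outside the Gaussian setting, nonlinear mechanisms can thus be indispensable for ASUP.

## VII. Conclusion

Under Assumption 1, a single local statistic describes what perfect utility forces the agents to disclose. It yields an exact ASUP criterion, and in additive models public interaction does not change that criterion. Under the hypotheses of Theorem 3, a small utility loss can separate linear, local and interactive mechanisms by powers of the loss.

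We have not determined the exact rate in Theorem 3(3) when $p_j^*>0$, or the small-loss limit when $J_*$ is singular. Interactive mechanisms in nonadditive models also remain open.

## Appendix A: Proofs of Lemmas 1 and 2

For Lemma 1, substitute $V=PM^\top$ in (2) to obtain the inequality. If its left side is zero, then $\Delta V=0$. Hence $\tilde JV=M^\top$, so $V$ is a maximizer and equality holds.

If $\tilde J\succeq\gamma J$, then $\Gamma=P^{1/2}\Delta P^{1/2}$ has eigenvalues in $[0,1-\gamma]$. Therefore $(I-\Gamma)^{-1}-I\preceq\Gamma/\gamma$, which gives $\tilde J^{-1}-P\preceq P\Delta P/\gamma$.

For Lemma 2, the agents' observation–seed pairs are initially independent. Suppose they are independent given the messages so far. The next message is then a function of one pair, so conditioning on it changes only that factor. Induction proves the first claim. For a local mechanism, the pairs $(y_i,z_i)$ are independent, which proves the second. ∎

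## Appendix B: Proof of Lemma 3

Averaging the two branches of $F_\tau$ with weights $(1\pm\theta)/2$ gives

$$Q(\mu+\theta\tau d)+(1-\theta^2)Q(\tau d)+\sum_{i\in T}\bar b_i(\theta\tau_i),\qquad \bar b_i(\theta)=\tfrac{1+\theta}2b_i^++\tfrac{1-\theta}2b_i^-.\tag{9}$$

This is affine in $\theta\in[-1,1]$ and strongly convex in $\mu_{T^c}$. Subject to $\mu_T=m_T$, it has a saddle point $(\mu^*,\theta^*)$ with value $\mathcal E_\tau$. Stationarity gives $[R^{-1}(\mu^*+\theta^*\tau d)]_{T^c}=0$. Hence $|\mu^*|=O(r)$, uniformly in $b$.

On a ball of radius $O(r)$, the function $Q$ is $O(r)$-Lipschitz. Using the free coordinates of each minimizer in the other problem proves part 1.

The same Lipschitz bound gives $F_\tau\le\mathcal E_\tau+O(1)$ within distance $1/r$ of $\mu^*$. On the constraint set, strong convexity gives $F_\tau(\mu)\ge\mathcal E_\tau+|\mu-\mu^*|^2/K$. Integrating these bounds proves part 2. If $T^c$ is empty, the integral is read as the value of the integrand.

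For part 3, substitute the feasible point $\mu=m+\theta^*(d-\tau d)$ in (9) to get

$$\mathcal E_\tau\le Q(m+\theta^*d)+(1-\theta^{*2})Q(\tau d)+\sum_{i\in T}\bar b_i(\theta^*).$$

Averaging the branches of $F_{\mathbf 1}(m)$ with the same weights gives

$$\mathcal E_{\mathbf 1}\ge Q(m+\theta^*d)+(1-\theta^{*2})Q(d)+\sum_i\bar b_i(\theta^*).$$

All terms are nonnegative, and comparing them proves the claim. ∎

## Appendix C: Proof of Lemma 4

Since $|\tau d|\le|d|$, we have $Q(d)/Q(\tau d)\ge1/\kappa$ whenever $\tau d\neq0$. This gives $\alpha_{\rm int}\ge1/\kappa$. For $\alpha_{\rm loc}$, apply Lemma 3(3) to a pattern supported on one agent with $A_id_i\ne0$. To see that $\alpha\le1$, take $m=0$, $b=0$, and $d$ supported on one block with $Bd\neq0$.

### A. Proof of part 1

Translations can be absorbed into the mechanism, so assume $a=0$. Suppose $\mathrm{mmse}(Ay|z)\le\delta$ with $\delta$ small, and put $r=\lceil\log(1/\delta)\rceil$. Below, $K$ denotes constants independent of $\delta$ and the mechanism, and $\lesssim$ hides factors $Kr^K$. We prove

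$$\mathrm{mmse}(By|z)\lesssim\delta^\alpha.\tag{10}$$

This implies part 1, because $\mathrm{mmse}(By|z)$ is always at most $\mathrm{Tr}(BRB^\top)$.

Divide $[-r,r]^N$ into $(2r^2)^N$ cubic cells of side $1/r$. Each cell is a product $c=\prod_ic_i$, and $Q$ varies on it by at most $K$. In this appendix, let $\nu$ be uniform on the large cube. Let $\lambda$ be the law of $z$ for this input, and let $\nu^z=\bigotimes_i\nu_i^z$ be the posterior from Lemma 2. On the cube, the true law of $(y,z)$ is a constant multiple of

$$r^Ne^{-Q(y)}\,\lambda(dz)\,\nu^z(dy).\tag{11}$$

For two cells $c^+,c^-$, possibly equal, consider the following experiment, with expectation $\mathbb E'$. Draw $z\sim\lambda$ and set $q_i^\pm=\nu_i^z(c_i^\pm)$. Given $z$, draw all the $y_i^\pm$ independently from $\nu_i^z$ conditioned on $c_i^\pm$. Use a fixed point of the cell if $q_i^\pm=0$. Put

$$m=\frac{y^++y^-}2,\quad d=\frac{y^+-y^-}2,\quad W_\sigma=e^{-Q(m+\sigma d)}\prod_iq_i^{\sigma_i},\quad W=\min\{W_{\mathbf 1},W_{-\mathbf 1}\}.$$

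*Step 1: Reduction to two cells.* Given $z$, choose a cell $c^-$ maximizing $\nu^z(c)\sup_ce^{-Q}$. Draw $y^-$ as above and estimate $By$ by $By^-$. The event that $y$ is outside the cube contributes at most $Ke^{-r^2/K}\le\delta$ to the error.

Whenever $c^-$ is the chosen cell, $W_{\mathbf 1}\le KW_{-\mathbf 1}$ for every cell $c^+$. Using (11) and summing over pairs of cells gives

$$\mathrm{mmse}(By|z)\lesssim\delta+\max_{c^+,c^-}\mathbb E'[W|Bd|^2].\tag{12}$$

From now on, fix the two cells.

*Step 2: Constraints from the public estimate.* For each pattern used in the definition of $\alpha_k$, we define a weight $Z_\tau\ge0$ satisfying

$$\mathbb E'[Z_\tau|A\tau d|^2]\lesssim\delta.\tag{13}$$

For $k=\mathrm{int}$, put $Z_\sigma=\min\{W,\max(W_\sigma,W_{-\sigma})\}$. Let $\varepsilon_\sigma=A(m+\sigma d)-\mathbb E[Ay|z]$. Since the posterior is a product, $m+\sigma d$ has law $\nu^z$ conditioned on $\prod_ic_i^{\sigma_i}$, whenever that cell has positive mass. Thus (11) gives $\mathbb E'[W_\sigma|\varepsilon_\sigma|^2]\lesssim\delta$. Moreover,

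$$\pm A\sigma d=\varepsilon_{\pm\sigma}-\tfrac12(\varepsilon_{\mathbf 1}+\varepsilon_{-\mathbf 1}).$$

Choosing the sign with the larger weight $W_{\pm\sigma}$ proves (13).

For $k=\mathrm{loc}$, on $\{W>0\}$ put $b_i^\pm=-\log q_i^\pm$ and $Z_\tau=e^{-\mathcal E_\tau(m,d,b)}$. Elsewhere put $Z_\tau=0$. Let $T$ be the support of $\tau$. The estimator $\phi(z_T,y_{T^c})=\mathbb E[Ay|z_T,y_{T^c}]$ has error at most $\delta$, because $z_{T^c}$ can be simulated from $y_{T^c}$.

Apply the disintegration in (11) only to the agents in $T$. For both signs, with $\mu_T=m_T$, this gives

$$\mathbb E'\int e^{-Q(\mu\pm\tau d)}\prod_{i\in T}q_i^{\pm\tau_i}\,\big|A(\mu\pm\tau d)-\phi(z_T,\mu_{T^c})\big|^2\,d\mu_{T^c}\lesssim\delta.$$

The two error vectors differ by $2A\tau d$. On $\{W>0\}$, the smaller of their weights is $e^{-F_\tau(\mu)}$. Adding the two bounds and applying Lemma 3(2) proves (13).

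*Step 3: Choice of a pattern.* We claim that, whenever $W>0$ and $Bd\ne0$, some pattern satisfies

$$|A\tau d|\ge r^{-2}|Bd|,\qquad W\le KZ_\tau^\alpha.\tag{14}$$

Let $\mathcal Z$ be the set of patterns violating the first inequality. Let $d'$ be the orthogonal projection of $d$ onto $\{v:A\tau v=0\text{ for all }\tau\in\mathcal Z\}$. A linear map is bounded below on the orthogonal complement of its null space, and there are finitely many possible sets $\mathcal Z$. Therefore

$$|d-d'|\le Kr^{-2}|Bd|=O(1/r).$$

In particular, $Bd'\ne0$ for large $r$.

Apply (6) or (7) at $d'$. We obtain a pattern with $A\tau d'\ne0$, and hence $\tau\notin\mathcal Z$, whose ratio is at least $\alpha$. Replacing $d'$ with $d$ changes its numerator and denominator by at most $K$; for (7), this is Lemma 3(1). In the two cases, respectively,

$$\alpha Q(\tau d)\le Q(d)+K,\qquad \alpha\mathcal E_\tau(m,d,b)\le\mathcal E_{\mathbf 1}(m,d,b)+K.$$

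In the local case $W=e^{-\mathcal E_{\mathbf 1}}$, and (14) follows.

In the interactive case, put $\eta=e^{-Q(m)}\prod_i(q_i^+q_i^-)^{1/2}\le1$. The parallelogram identity gives $(W_\sigma W_{-\sigma})^{1/2}=\eta e^{-Q(\sigma d)}$ for every $\sigma$. Since $\alpha\le1$,

$$W\le\eta e^{-Q(d)}\le K\big(\eta e^{-Q(\tau d)}\big)^\alpha\le K\max(W_\tau,W_{-\tau})^\alpha.$$

Also $W\le W^\alpha$, so (14) holds again.

Finally, (14) and $|Bd|\le Kr$ give

$$W|Bd|^2\lesssim\sum_\tau\big(Z_\tau|A\tau d|^2\big)^\alpha.$$

Jensen's inequality, (13) and (12) now prove (10).

### B. Proof of part 2

Let $t$ be large. All $O(t)$ terms below are uniform over the bounded set of means.

*Interactive mechanisms.* Choose $d$ with $Bd\ne0$ and $E_1<\beta E_*$, where

$$E_1=Q(d),\qquad E_*=\min\{Q(\sigma d):A\sigma d\ne0\}.$$

Agent $i$ draws a private uniform sign $\sigma_i$, computes $\zeta_i=y_i-t\sigma_id_i$, and announces whether $|\zeta_i|\le1$. If all answers are yes, each agent sends $\zeta_i$. Otherwise each sends $y_i$, and there is no estimation error.

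On the first event, $(\sigma,\zeta)$ has density $\exp(-t^2Q(\sigma d)+O(t))$. The estimate $A\zeta$ of $Ay$ has error $tA\sigma d$. For each such $\zeta$, the possibilities $\sigma=\pm\mathbf 1$ give values of $By$ that differ by $2tBd$. Hence

$$\mathrm{mmse}(Ay|z)\le e^{-t^2E_*+Kt},\qquad \mathrm{mmse}(By|z)\ge e^{-t^2E_1-Kt}.\tag{15}$$

*Local mechanisms.* Choose $(m,d,b)$ with $Bd\neq0$ and $E_1<\beta E_*$, where now

$$E_1=\mathcal E_{\mathbf 1}(m,d,b),\qquad E_*=\min\{\mathcal E_\tau(m,d,b):A\tau d\ne0\}.$$

Agent $i$ computes $\zeta_i$ as before. If $|\zeta_i-tm_i|\le1$, then with probability $\exp(-t^2b_i^{\sigma_i})$ it sends $\zeta_i$ with a flag. In all other cases it sends $y_i$ without a flag.

Fix the set $T'$ of flagged agents, and set $\sigma_i=0$ outside $T'$. The transmitted vector $z$ satisfies $y=z+t\sigma d$. The joint density of this flag set, the signs and $z$ is supported on $\{|z_i-tm_i|\le1,\ i\in T'\}$. There it obeys

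$$f_\sigma(z)\le K\exp\Big(-Q(z+t\sigma d-a)-t^2\sum_{i\in T'}b_i^{\sigma_i}\Big).$$

When all agents are flagged, this is an equality up to a constant factor. Comparing $\sigma=\pm\mathbf 1$ gives the second bound in (15).

For the first bound, estimate the signs by their most likely value. The resulting error for $Ay$ is at most

$$\sum_{T'}\sum_{\sigma,\sigma'}t^2|A(\sigma-\sigma')d|^2\int\min(f_\sigma,f_{\sigma'})\,dz.$$

In a nonzero term, the pattern $\tau=(\sigma-\sigma')/2$ has $A\tau d\ne0$. Let $T$ be its support, and substitute $\mu=z+t(\sigma+\sigma')d/2-a$. Then $\mu_T$ lies within a bounded distance of $tm_T$.

Drop the restrictions and the terms $b_i^{\sigma_i}$ for agents outside $T$, and integrate over $\mu_{T^c}$ using Lemma 3(2). By Lemma 3(1) and homogeneity, the whole integral is at most $\exp(-t^2\mathcal E_\tau(m,d,b)+O(t))$. This proves (15) for the local mechanism.

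In both cases, choose $t$ so that $e^{-t^2E_*+Kt}=\delta$. Then $\mathrm{mmse}(By|z)\ge\delta^{E_1/E_*+o(1)}\ge\delta^\beta$ for small $\delta$. ∎

## References

[1] C. X. Wang, Y. Song, and W. P. Tay, "Arbitrarily strong utility-privacy tradeoff in multi-agent systems," arXiv:2001.05618, 2020. Theorem numbers refer to the arXiv text.

[2] C. X. Wang, W. P. Tay, and Y. Song, "Maximum privacy under perfect utility in sensor networks," in *Proc. IEEE Sensor Array and Multichannel Signal Processing Workshop*, 2020.

[3] Y. Song, C. X. Wang, and W. P. Tay, "Compressive privacy for a linear dynamical system," arXiv:1812.03436, 2018.

[4] Z. Duan and X. R. Li, "Lossless linear transformation of sensor data for distributed estimation fusion," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[5] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

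[6] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," arXiv:1808.09565, 2018.

[7] "Privacy-preserving Cramér-Rao lower bound," arXiv:2511.05327, 2025.

[8] A. Nageswaran, "Gaussian data privacy under linear function recoverability," arXiv:2306.16694, 2023.

[9] B. Moraffah and L. Sankar, "Privacy-guaranteed two-agent interactions using information-theoretic mechanisms," arXiv:1610.00663, 2016.

[10] T. S. Han and K. Kobayashi, "A dichotomy of functions F(X,Y) of correlated sources (X,Y) from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[11] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[12] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

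[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] D. Krithivasan and S. S. Pradhan, "Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function," arXiv:0707.3461, 2007.

[16] D. Pollard, "A note on insufficiency and the preservation of Fisher information," *IMS Collections*, vol. 9, 2013.
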